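# Gibbs Phenomena in Optimal Control using Composite Bernstein Approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein approximants do not overshoot jumps, which is a main argument for the composite Bernstein direct method of MacLin et al. We show that the controls computed by this method do not inherit that property. In a convex braking problem started on the full-braking parabola, the computed control overshoots the jump by at least 8.3% as the degree $N$ grows and the relaxation bound vanishes. This holds for every fixed number of segments with globally optimized knots, and we determine the local limit profile. Knots on singular arcs cause a second overshoot. In a convex linear-quadratic problem with constant optimal control, the uniform control error equals $(N-2)/(N+2)$ for every even $N\ge4$, regardless of the number of segments. We also derive the height of these spikes on first-order singular arcs of nonlinear problems with constant input matrix and control-independent running cost, under boundedness and convergence assumptions on the states and multipliers.

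## I. Introduction

Direct methods solve an optimal control problem by replacing it with a nonlinear program (NLP). Optimal controls are often discontinuous, so the behavior of a method near a jump matters in practice. Expansions in trigonometric or classical orthogonal polynomials exhibit the Gibbs phenomenon there. For Fourier series, the overshoot tends to about 8.95% of the jump [2].

Bernstein polynomials have been proposed as a remedy [3], since the Bernstein approximant of a function has no Gibbs phenomenon [4]. MacLin, Cichella, Patterson, Acheson and Gregory [1] extend this approach to $K$ segments of degree $N$. They bound the approximation error for $\mathcal C^2$ functions by $O(1/(K^2N))$, and prove consistency assuming that the control polygons converge. They also propose to locate discontinuities by optimizing the knots.

Both the error bound and the absence of overshoot concern control points obtained by *sampling* a known function. The direct method obtains its control points by *optimization*. This paper shows that neither property extends to the computed control, even for convex problems with double integrator dynamics. There are two separate obstructions.

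1. **Overshoot at a jump.** In a braking problem, the computed control has an explicit local limit profile with overshoot at least $0.083$, provided the knots avoid the jump or the relaxation bound is not too small (Theorem 1). For fixed $K$ and $N\to\infty$, globally optimized knots always meet this condition (Theorem 3).
2. **Overshoot at a knot.** For a class of first-order singular arcs, if the states and multipliers are bounded and converge at a knot, an explicit vector $S$ obstructs uniform convergence of the control as $N\to\infty$ (Theorem 2). In a linear-quadratic example we solve the free-knot NLP exactly for even $N\ge4$, with no convergence assumption. Its control error does not depend on $K$ (Theorem 4).

The closest later analysis is the covector mapping theorem of Cichella et al. [5], which also assumes convergence of the control polygons. Our Lemma 1(a) is their summation-by-parts formula [5, Lemma 5], rewritten for several segments. Reading the optimality conditions of an NLP as a second discretization scheme follows Hager [6]. Other collocation methods are known to oscillate on singular arcs [7] and to misuse free mesh points [8], and least-squares splines have a Gibbs phenomenon [9]. We know of no earlier proof of a Gibbs phenomenon for the Bernstein direct method.

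Section II recalls the problem and its discretization, and Section III collects three properties of composite Bernstein polynomials. Section IV establishes the two phenomena, and Section V treats optimized knots. Section VI evaluates the constants, and Section VII concludes.

## II. Problem Statement

We use the problem of [1] with a fixed final time and a compact control set $\mathcal U$.

**Problem 1 (Problem $P$).** Minimize
$$I=E(x(0),x(t_f))+\int_0^{t_f}F(x,u)\,dt$$
subject to $\dot x=f(x,u)$, $e(x(0),x(t_f))=0$ and $u(t)\in\mathcal U$.

Let $N\ge2$, let $0=t_0<\dots<t_K=t_f$ be the knots, and put $h_k=t_k-t_{k-1}$. On the $k$th segment,
$$s=\frac{t-t_{k-1}}{h_k},\qquad b_j(t)=\binom Nj s^j(1-s)^{N-j},\qquad x_M(t)=\sum_{j=0}^N x_j^{[k]}b_j(t),$$
and $u_M$ is defined likewise. We usually omit the superscript $[k]$. The control points of $\dot x_M$, elevated to degree $N$, are
$$(\mathsf Dx)_j=\frac{(N-j)(x_{j+1}-x_j)+j(x_j-x_{j-1})}{h_k}.$$
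For any array $a$ indexed like the control points, write
$$\langle a\rangle=\sum_{k=1}^K w_k\sum_{j=0}^N a_j^{[k]},\qquad w_k=\frac{h_k}{N+1}.$$

**Problem 2 (Problem $P_M$).** Minimize
$$I_M=E(x_0^{[1]},x_N^{[K]})+\langle F(x,u)\rangle$$
subject to $e(x_0^{[1]},x_N^{[K]})=0$, to $x_N^{[k]}=x_0^{[k+1]}$, and, on every segment, to
$$\|(\mathsf Dx)_j-f(x_j,u_j)\|\le\delta,\qquad u_j\in\mathcal U,\qquad j=0,\dots,N.$$

The norm is Euclidean and $\delta\ge0$ is the relaxation bound. The weights are those of the integration formula in [1, Section III]. The weights printed in [1, Problem 2] differ by the factor $K$, which does not change the minimizers in our examples.

## III. Composite Bernstein Approximation

Each segment carries two families of nodes:
$$\tau_j=t_{k-1}+\frac jN h_k\quad(0\le j\le N),\qquad \eta_j=t_{k-1}+\frac{j+1}{N+2}h_k\quad(-1\le j\le N+1).$$
Sampling a function $\phi$ at the $\tau_j$ gives its composite Bernstein approximant $\mathcal B_N\phi$. The nodes $\eta_0,\dots,\eta_N$ are the centroids of the basis polynomials, familiar from the Bernstein–Durrmeyer operator [10]. They are the natural nodes for the multipliers. Define
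$$\varepsilon=\max_k\frac{h_k}N,\qquad \omega(t)=\sum_{k=1}^K(t-t_{k-1})_+(t_k-t)_+,\qquad \sigma_t^2=\frac{\omega(t)}N .$$
The function $t\mapsto\sigma_t^2$ is $\varepsilon$-Lipschitz. Given $\lambda_{-1},\dots,\lambda_{N+1}$, let
$$(\mathsf D^*\lambda)_j=\frac{(N+1-j)(\lambda_j-\lambda_{j-1})+(j+1)(\lambda_{j+1}-\lambda_j)}{h_k},\qquad 0\le j\le N.$$
When $\lambda$ is a function, it is understood that $\lambda_j=\lambda(\eta_j)$.

**Lemma 1.** The following hold on each segment.

(a) For all $x$ and $\lambda$,
$$w_k\sum_{j=0}^N\left(\lambda_j^\top(\mathsf Dx)_j+x_j^\top(\mathsf D^*\lambda)_j\right)=\lambda_{N+1}^\top x_N-\lambda_{-1}^\top x_0 .$$

(b) If $\lambda$ is a Lipschitz function, then $(\mathsf D^*\lambda)_j$ is a weighted average of $\dot\lambda$ over $[\eta_{j-1},\eta_{j+1}]\subset[\tau_j-2\varepsilon,\tau_j+2\varepsilon]$.

(c) With $c_N=\frac{N+2}{N(N+3)}$, we have $c_N(\mathsf D^*\omega)_j=\eta_j-\tau_j$.

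**Proof:** See Appendix A.

The next lemma is an integrated form of Voronovskaya's classical formula.

**Lemma 2.** Let $\phi$ be Lipschitz on $[0,t_f]$, with $\dot\phi$ of bounded variation. Then
$$\int\mathcal B_{N-1}\phi=\int\phi+\frac1{2N}\int\omega\,d\dot\phi+O(\varepsilon^2),$$
$$\langle\phi(\eta)\rangle=\int\phi-\frac1{2(N+1)}\int\omega\,d\dot\phi+O(\varepsilon^2).$$
The constants depend only on the total variation of $\dot\phi$.

**Proof:** See Appendix B.

**Lemma 3.** On each segment, $\sum_j(\tau_j-t)^2b_j(t)=\sigma_t^2$. If $t$ is not a knot, every real array $a$ satisfies
$$\Big|\sum_j a_j\dot b_j(t)\Big|\le\frac{\max_j|a_j|}{\sigma_t},\qquad \Big|\sum_j a_j\dot b_j(t)\Big|^2\le C\,\frac{\langle a^2\rangle}{\sigma_t^3},$$
where $C$ is an absolute constant.

**Proof:** See Appendix C.

## IV. Gibbs Phenomena of the Direct Method

### Overshoot at a Discontinuity

**Example 1 (Braking).** Minimize $\int_0^2\left(|y|+\tfrac12v^2\right)dt$ subject to
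$$\dot y=v,\qquad \dot v=u,\qquad |u|\le1,\qquad y(0)=\tfrac12,\qquad v(0)=-1.$$

Since $\int_0^2|y|\ge\int_0^1y=\frac12+\int_0^2(1-t)_+v$, the cost is at least
$$\tfrac13+\tfrac12\int_0^2\big(v+(1-t)_+\big)^2dt .$$
The unique optimal control is therefore $u^*=1$ on $[0,1)$ and $u^*=0$ on $(1,2]$. It brings the vehicle to rest at the origin at $t=1$. Any negative value of $u_M$ overshoots this unit jump.

Define the lengths
$$\sigma=\sqrt{\omega(1)/N},\qquad \ell=\sqrt{\sigma^2+2\delta}.$$
We consider sequences of discretizations, in which $K$, $N$, $\delta$ and the knots may all vary, such that
$$\ell\to0,\qquad \varepsilon/\ell\to0. \tag{1}$$
For example, (1) holds when $N\to\infty$ and $\delta\to0$ with fixed knots different from $1$. It also holds for arbitrary knots when $\delta\to0$ and $\delta/\varepsilon^2\to\infty$.

Let $\Phi$ be the standard normal distribution function. For $\rho\ge1$, set
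$$W_\rho(\xi)=2\Phi\big(\rho/\sqrt2-\xi\big)-\Phi\big(\sqrt2\rho-\xi\big).$$
This function tends to $1$ at $-\infty$ and to $0$ at $+\infty$. Its only critical point is its minimum, at $\xi_\rho=\frac{3\rho}{2\sqrt2}+\frac{\sqrt2\ln2}{\rho}$. The minimum value is $-\gamma(\rho)$, where
$$\gamma(\rho)=\Phi\Big(\frac{\rho}{2\sqrt2}-\frac{\sqrt2\ln2}\rho\Big)-2\Phi\Big(-\frac{\rho}{2\sqrt2}-\frac{\sqrt2\ln2}\rho\Big). \tag{2}$$
Since $\gamma'(\rho)=\sqrt2\,\Phi'(\xi_\rho-\rho/\sqrt2)>0$, the function $\gamma$ increases from $\gamma(1)\approx0.0832$ to $1$.

**Theorem 1.** For Example 1, let $u_M$ be any optimal control of Problem $P_M$ for the given knots, along a sequence satisfying (1).

(a) If $\ell/\sigma\to\rho<\infty$, then $u_M(1+\sigma\xi)\to W_\rho(\xi)$ locally uniformly in $\xi$.

(b) If $\sigma/\ell\to0$, then $\inf_{1\le t\le1+3\ell}u_M(t)\to-1$.

Consequently, every sequence satisfying (1) has
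$$\limsup\ \inf_{1\le t\le1+3\ell}u_M(t)\le-\gamma(1). \tag{3}$$

Minimizers exist because the feasible set is nonempty and compact. The proof uses a weak duality identity and a nearly optimal feasible point. Denote the residuals by $r=\mathsf Dy-v$ and $q=\mathsf Dv-u$, so that $r_j^2+q_j^2\le\delta^2$.

**Lemma 4.** Let $p$ and $\mu$ be functions on $[0,2]$ vanishing at $t=2$. Suppose that $|(\mathsf D^*p)_j|\le1$ and $\mu_j\ge0$ for $0\le j\le N$ on every segment. Put $g=\mathsf D^*\mu-p$ and $m=(p^2+\mu^2)^{1/2}$. Then every feasible point satisfies $I_M=L+\mathcal E$, where
$$L=\tfrac12p(0)+\mu(0)-\big\langle\tfrac12g^2+\mu+\delta m\big\rangle,$$
$$\mathcal E=\big\langle|y|+y\,\mathsf D^*p\big\rangle+\tfrac12\big\langle(v-g)^2\big\rangle+\big\langle\mu(1-u)\big\rangle+\big\langle\delta m+pr-\mu q\big\rangle. \tag{4}$$
All summands in (4) are nonnegative.

**Proof:** Summing Lemma 1(a) over the segments gives
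$$\langle p(v+r)+y\,\mathsf D^*p\rangle+\tfrac12p(0)=0,\qquad \langle\mu(u+q)+v\,\mathsf D^*\mu\rangle-\mu(0)=0 .$$
Add the first expression to $I_M$, subtract the second, and complete the square in $v$. Nonnegativity follows from the hypotheses, the constraints and the Cauchy–Schwarz inequality. ∎

The feasible point is modeled on the profiles
$$V(\xi)=\begin{cases}\xi,&\xi\le1/\sqrt2,\\ (\sqrt2-\xi)_+,&\xi\ge1/\sqrt2,\end{cases}\qquad Y(\xi)=-\int_\xi^\infty V .$$
We have $Y(\xi)=(\xi^2-1)/2$ for $\xi\le1/\sqrt2$. The function $Y$ is positive for $\xi<-1$, negative on $(-1,\sqrt2)$, and zero afterwards.

Let $\hat v_a(t)=aV((t-1)/a)$ and $z_j=(\tau_j-1)/\ell$. Call an index *left* if $z_j<-9$, *central* if $|z_j|\le9$, and *right* if $z_j>9$. The node $\tau_j$ lies in the cell $[t_{k-1}+jw_k,\,t_{k-1}+(j+1)w_k]$. Hence the central indices have total weight at most $18\ell+2\varepsilon$.

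**Lemma 5.** Under (1), Problem $P_M$ eventually has a feasible point with $q=0$ and the following properties, uniformly in the indices.

- At left indices, $y_j\ge0$, $v_j=\tau_j-1$, $u_j=1$ and $r_j=-\delta$.
- At right indices, $y_j=v_j=u_j=r_j=0$.
- At central indices, $y_j=\ell^2Y(z_j)+o(\ell^2)$ and $v_j=\ell V(z_j)+o(\ell)$. Moreover, $u_j=1$ unless $z_j\ge1/\sqrt2-o(1)$.

**Proof:** See Appendix D.

**Proof of Theorem 1:** We construct multipliers, bound the duality gap, and then treat the two cases.

**Step (1).** Let $\Pi(\xi)=\int_\xi^\infty\operatorname{sgn}Y$. Then
$$\Pi(\xi)+V(\xi)=\begin{cases}-2-\sqrt2,&\xi\le-1,\\ 2\xi-\sqrt2,&-1\le\xi\le1/\sqrt2,\\ 0,&\xi\ge1/\sqrt2.\end{cases}$$
With $t_*=1-8\ell$, define
$$p(t)=\ell\,\Pi\Big(\frac{t-1}\ell\Big),\qquad \mu(t)=-\int_t^2(p+\hat v_\ell)+c_N\big(\omega(t_*)-\omega(t)\big)\mathbf 1_{t\le t_*}.$$
The function $p$ is $1$-Lipschitz. The last term of $\mu$ is $\varepsilon$-Lipschitz, and $\varepsilon=o(\ell)$. Thus $\mu$ is eventually nonincreasing, with
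$$0\le\mu(t)\le4\ell\,\big(1+\ell/\sqrt2-t\big)_+ . \tag{5}$$
So Lemma 4 applies. By Lemma 1(b),
$$g_j=\hat v_\ell(\tau_j)+O(\varepsilon)\quad\text{at all indices}. \tag{6}$$
At right indices $g_j=0$. At left indices, Lemma 1(c) gives the exact value
$$g_j=-(2+\sqrt2)\ell+(\tau_j-\eta_j)-\big(1-\eta_j-(2+\sqrt2)\ell\big)=\tau_j-1 .$$

**Step (2).** We evaluate (4) at the point of Lemma 5. Right indices contribute nothing.

At left indices the first three summands vanish. There $p_j\ge(1-\eta_j)/2$ and $\mu_j\le5\ell(1-\eta_j)$. Since $\delta\le\ell^2/2$, the fourth summand satisfies
$$\delta(m_j-p_j)\le\frac{\delta\mu_j^2}{2p_j}=O(\ell^4).$$

At central indices each of the four summands is $o(\ell^2)$:

- For the first, $(\mathsf D^*p)_j=-\operatorname{sgn}Y(z_j)$ unless $z_j$ is within $2\varepsilon/\ell$ of $-1$ or $\sqrt2$. In that case $Y(z_j)=o(1)$.
- For the second, use (6).
- For the third, (5) gives $\mu_j=o(\ell^2)$ wherever $u_j\ne1$.
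- The fourth is $O(\delta\ell)=O(\ell^3)$.

Hence $\mathcal E=o(\ell^3)$ at this point. A minimizer has the same $L$ and no larger $\mathcal E$, so every minimizer satisfies
$$\langle(v-g)^2\rangle=o(\ell^3). \tag{7}$$

**Step (3).** Suppose that $\ell/\sigma\to\rho$, so that $\varepsilon=o(\sigma)$. Let $t=1+\sigma\xi'$ with $\xi'\to\xi$. The distance from $1$ to the nearest knot is at least $\sigma^2/\varepsilon$. Thus $t$ eventually lies in the same segment as $1$, and $\sigma_t/\sigma\to1$.

Apply the first bound of Lemma 3 to the error in (6), and the second to $v-g$ using (7). Since $|u_M-\dot v_M|\le\delta$,
$$u_M(t)=(\mathcal B_N\hat v_\ell)'(t)+o(1)=\mathbb E\,V'\Big(\frac{T-1}\ell\Big)+o(1).$$
Here $T=t_{k-1}+h_k(B+U)/N$, where $B$ is binomial with parameters $(N-1,s)$ and $U$ is independent and uniform on $[0,1]$.

We have $Ns(1-s)\ge\sigma_t^2/\varepsilon^2\to\infty$. By the central limit theorem, $(T-t)/\sigma$ converges in law to a standard normal variable $Z$. As $V'$ is a step function,
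$$u_M(t)\to\mathbb E\,V'\big((\xi+Z)/\rho\big)=W_\rho(\xi).$$
This holds for every convergent sequence $\xi'$, which proves (a).

**Step (4).** Suppose that $\sigma/\ell\to0$, and let $J=[1+\ell/\sqrt2,\,1+\sqrt2\ell]$. On $J$ we have $\sigma_t^2\le\sigma^2+\sqrt2\,\varepsilon\ell=o(\ell^2)$. By (6) and Lemma 3,
$$v_M-\hat v_\ell=\sum_j(v_j-g_j)b_j+o(\ell)\quad\text{on }J.$$
Jensen's inequality and (7) give $\int_J(v_M-\hat v_\ell)^2=o(\ell^3)$. So the first and last thirds of $J$ each contain a point where $v_M-\hat v_\ell=o(\ell)$. The slope of $\hat v_\ell$ on $J$ is $-1$, so the mean of $u_M$ between these points tends to $-1$. Since $u_M\ge-1$, this proves (b).

Finally, every subsequence has a further subsequence of type (a) or (b). As $0<\xi_\rho/\rho<3$ and $\gamma(\rho)\ge\gamma(1)$, inequality (3) follows. ∎

**Remark 1.** The parabola $(t-1)^2/2$ touches zero, but its control points dip to about $-\sigma^2/2$. The NLP therefore sees the vehicle pass the origin, and it corrects this with a short reverse maneuver. The maneuver lasts a time of order $\sigma$, which is also the smoothing width of the basis, so it remains visible at every degree. The mechanism uses the initial state on the full-braking parabola. We do not claim that every jump is overshot.

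**Remark 2.** The sampled control points in the feasibility proof of [1] have residuals of order $1/(KN)$. Suppose that $\delta$ has this order, that $h_k\le C_t/K$ as in [1], and that $K\to\infty$. Then (1) holds and $\sigma/\ell\to0$, for any degrees $N\ge2$. The overshoot then tends to 100% of the jump.

### Overshoot at a Knot

Now let $f=f_0(x)+Gu$ with $G$ constant, let $F=F(x)$, and let $f_0,F\in\mathcal C^2$. Put
$$H(x,\lambda)=F(x)+\lambda^\top f_0(x),\qquad \psi(x,\lambda)=G^\top H_x(x,\lambda).$$
Consider an extremal that is singular near a time $\bar t\in(0,t_f)$, so that $\dot\lambda^*=-H_x$ and $G^\top\lambda^*=0$ there. Suppose that $u^*$ is continuous near $\bar t$, that $\bar u=u^*(\bar t)$ is interior to $\mathcal U$, and that $R=G^\top H_{xx}G$ is invertible at $\bar t$. With all quantities evaluated at $\bar t$, define
$$c=\Big(\frac{\partial f_0}{\partial x}G\Big)^{\!\top}\dot\lambda^*,\qquad S=-R^{-1}c .$$
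Differentiating $G^\top\lambda^*=0$ twice gives
$$\psi_x\,f(x^*,\bar u)+c=0. \tag{8}$$

In Problem $P_M$, write the dynamics as $f(x_j,u_j)+r_j-(\mathsf Dx)_j=0$ with $\|r_j\|\le\delta$, and let $w_k\lambda_j$ be the multiplier of this equation. Let $\lambda_{N+1}^{[k]}=\lambda_{-1}^{[k+1]}$ be the multiplier of the continuity constraint. The two outermost values of $\lambda$ absorb the boundary terms. By Lemma 1(a), the Karush–Kuhn–Tucker (KKT) conditions include
$$(\mathsf D^*\lambda)_j=-H_x(x_j,\lambda_j),\qquad G^\top\lambda_j=0\ \text{ if }u_j\in\operatorname{int}\mathcal U. \tag{9}$$
These hold for every $\delta$, whether or not the knots are optimized.

**Assumption 1.** A sequence of KKT points with $N\to\infty$ and $\delta\to0$ has an interior knot $t_k\to\bar t$. The segments to its left and right have lengths $h_-$ and $h_+$ with $\ln h_\pm=o(N)$. On these segments $x_j$ and $\lambda_j$ are uniformly bounded. At the first index of the right segment, $(x_0,\lambda_0)\to(x^*(\bar t),\lambda^*(\bar t))$.

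**Theorem 2.** Let Assumption 1 hold.

(a) If the three control points of $u_M$ nearest to the knot on each side are interior to $\mathcal U$, then
$$u_M(t_k^\pm)-\bar u=\frac{h_\mp}{h_\pm}\big(S+o(1)\big)+o(1).$$
In particular, the larger of the two errors is at least $\|S\|-o(1)$.

(b) If $S\neq0$, then no subsequence of $u_M$ converges uniformly to $u^*$ on a neighborhood of $\bar t$, whether or not those control points are interior.

**Proof:** Superscripts $\pm$ refer to the two segments.

**Step (1).** On the right segment, let $d_j=(N+2)(\lambda_j-\lambda_{j-1})/h_+$ and $\theta_j=(j+1)/(N+2)$. The first equation of (9) reads
$$(1-\theta_j)d_j+\theta_jd_{j+1}=-H_x(x_j,\lambda_j). \tag{10}$$
For $j<n=\lfloor N/4\rfloor$, this gives $\|d_j\|\le C+\frac13\|d_{j+1}\|$. Also $\|d_n\|\le CN/h_+$, and $3^{-n}N/h_+\to0$. Thus $d_0,d_1,d_2$ are bounded. The dynamic constraint at $j=0$ gives
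$$x_1^+-x_0^+=\frac{h_+}N\big(f(x_0^+,u_0^+)+O(\delta)\big)\to0. \tag{11}$$
Equation (10) now shows that $d_0$ and $d_1$ tend to $\dot\lambda^*(\bar t)$. The same argument applies from the end of the left segment. Therefore
$$\lambda_1^+-\lambda_0^+=\frac{h_+}N\big(\dot\lambda^*+o(1)\big),\qquad \lambda_0^+-\lambda_N^-=\frac{h_-+h_+}N\big(\dot\lambda^*+o(1)\big). \tag{12}$$

**Step (2).** Under the hypothesis of (a), $G^\top\lambda_j=0$ at the six indices concerned. Write $\psi_j=\psi(x_j,\lambda_j)$ and multiply the first equation of (9) by $G^\top$. This gives
$$\psi_1^+=\psi_{N-1}^-=0,\qquad h_+\psi_0^+=(N+1)G^\top\lambda_{-1}^+=-h_-\psi_N^- .$$
Since $x_0^+=x_N^-$, equation (12) gives $\psi_0^+-\psi_N^-=\frac{h_-+h_+}N(c+o(1))$. Hence
$$\psi_0^+=\frac{h_-}N(c+o(1)),\qquad \psi_N^-=-\frac{h_+}N(c+o(1)).$$
On the other hand, (8), (11) and (12) give
$$-\psi_0^+=\psi_1^+-\psi_0^+=\frac{h_+}N\big(R(u_0^+-\bar u)+o(1)\big).$$
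In the same way, $\psi_N^-=\frac{h_-}N\big(R(u_N^--\bar u)+o(1)\big)$. Comparing these expressions proves (a), because $u_M(t_k^+)=u_0^+$ and $u_M(t_k^-)=u_N^-$.

**Step (3).** Suppose that a subsequence converges uniformly near $\bar t$. By a diagonal argument, we may assume $u_j^+\to a_j$ for each fixed $j$. The Poisson limit of the binomial law gives
$$\bar u=\lim u_M(t_k+\xi h_+/N)=\sum_{j\ge0}a_je^{-\xi}\frac{\xi^j}{j!}\qquad\text{for all }\xi>0 .$$
So every $a_j$ equals $\bar u$, and the same holds on the left. The six control points are then eventually interior, and (a) forces $S=0$. ∎

## V. Knotting Method

The knotting method of [1] selects $K$ and then treats the knots as decision variables. We show that this removes neither overshoot.

**Theorem 3.** In Example 1, fix any $K\ge1$, and let $N\to\infty$ and $\delta\to0$. Choose knots whose optimal cost is within $o(1/N)$ of the infimum over all knots, and let $u_M$ be optimal for these knots. Then (1) and (3) hold. If $\delta=O(1/N)$, the knots eventually stay a fixed distance from the discontinuity. If $\delta=o(1/N)$, then $u_M(1+\sigma\xi)\to W_1(\xi)$ locally uniformly.

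**Proof:** If $N\delta\to\infty$, then (1) holds for all knots because $\varepsilon\le2/N$. Passing to subsequences, we may therefore assume $\delta=O(1/N)$.

**Step (1).** Apply Lemma 4 with $p=(1-t)_+$ and $\mu=0$. Lemma 2 gives, uniformly in the knots,
$$L=\frac13-\frac\delta2+\frac{\Psi}{2N}+O(N^{-2}),\qquad \Psi=\int_0^1\omega(t)\,dt .$$
This is a lower bound for the cost.

For fixed distinct knots different from $1$, the length $\ell$ is of order $N^{-1/2}$ and Lemma 5 applies. At the point it provides, the summands of (4) are $O(\varepsilon^2)$ at left indices, $O(\ell^2)$ at central indices, and zero at right indices. Its cost is thus $L+O(N^{-3/2})$.

Such knots are dense in the closed simplex $0\le t_1\le\dots\le t_{K-1}\le2$, on which $\Psi$ is continuous. Consequently, every limit point of the chosen knots minimizes $\Psi$ on this simplex.

**Step (2).** No minimizer of $\Psi$ has a knot at $1$. Indeed, if $t_k$ is the first knot equal to $1$, then $h_k>0$. Moving this knot to $1-d$ changes $\Psi$ by
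$$\frac{(h_k-d)^3-h_k^3}6+O(d^2),$$
which is negative for small $d>0$.

By compactness, the chosen knots stay away from $1$, so $\sigma$ is of order $N^{-1/2}$ and (1) holds. If $\delta=o(1/N)$, then also $\ell/\sigma\to1$. Theorem 1 gives the conclusions. ∎

**Remark 3.** The second condition in (1) cannot be dropped. With $\delta=0$ and the knots fixed at $0,1,2$, the exact solution is the unique minimizer of Problem $P_M$. To see this, apply Lemma 4 with
$$p=1-t-\frac1{N+1},\qquad \mu=(1-t)\Big(\frac1{N+1}-c_Nt\Big)\quad\text{on }[0,1],$$
and $p=\mu=0$ on $(1,2]$. Then $|\mathsf D^*p|\le1$, and $\mu_j\ge0$ because $(N+1)^2\le N(N+3)$. The array $g$ consists of the control points of $v^*$, and the exact solution has $\mathcal E=0$. Thus, for large $N$, optimizing the knot discards the exact control in favor of one that overshoots.

The next example has no discontinuity.

**Example 2 (Singular arc).** Minimize $\int_0^1\left(y+\frac12v^2\right)dt$ subject to
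$$\dot y=v,\quad \dot v=u,\quad |u|\le2,\quad y(0)=\tfrac12,\quad v(0)=-1,\quad v(1)=0 .$$

The cost equals $\frac13+\frac12\int_0^1(v+1-t)^2dt$, so the unique optimal control is $u^*\equiv1$. The whole trajectory is a singular arc with $S=1$.

**Theorem 4.** In Example 2, let $K\ge1$ and $\delta\ge0$ be arbitrary, and let $N\ge4$ be even. Problem $P_M$ with free knots has exactly one global minimizer. Its knots are uniform, and on every segment
$$u_M=\frac N{N+2}\Big(1+s^{N-1}+(1-s)^{N-1}\Big). \tag{13}$$
In particular,
$$\|u_M-u^*\|_\infty=\frac{N-2}{N+2},$$
and this error is attained at every knot.

**Proof:** We derive a lower bound for the cost and identify the only point that attains it.

**Step (1).** Let $p=1-t$, sampled at the $\eta_j$, and define $r$ and $q$ as before. Lemma 1(a) gives $\langle y\rangle=\frac12+\langle p(v+r)\rangle$. Direct summation gives $\langle p\rangle=\frac12$ and $\langle p^2\rangle=\frac13-\sum_kh_k^3/(6(N+2))$. Hence
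$$I_M=\frac13-\frac\delta2+\frac{\sum_kh_k^3}{12(N+2)}+\langle p(r+\delta)\rangle+\frac12\langle(v+p)^2\rangle .$$
Since $p_j>0$, the term $\langle p(r+\delta)\rangle$ is nonnegative. It vanishes only if $r\equiv-\delta$, which forces $q\equiv0$.

In the last term, the summands with $1\le j\le N-1$ vanish only for $v_j=\eta_j-1$. At an interior knot, write $v_M(t_k)=t_k-1+\alpha$. The two summands at this knot total
$$\frac1{2(N+1)}\Big[h_k\Big(\alpha+\frac{h_k}{N+2}\Big)^2+h_{k+1}\Big(\alpha-\frac{h_{k+1}}{N+2}\Big)^2\Big]\ge\frac{h_kh_{k+1}(h_k+h_{k+1})}{2(N+1)(N+2)^2}.$$
Equality holds only for $\alpha=(h_{k+1}-h_k)/(N+2)$. The two boundary values contribute $(h_1^3+h_K^3)/(2(N+1)(N+2)^2)$.

**Step (2).** Put $n=(N+1)(N+2)$ and use $3ab(a+b)=(a+b)^3-a^3-b^3$. Step (1) yields
$$I_M\ge\frac13-\frac\delta2+\frac{\Lambda}{N+2},$$
where
$$\Lambda=\Big(\frac1{12}-\frac1{3n}\Big)\sum_{k=1}^Kh_k^3+\frac1{6n}\Big[4h_1^3+4h_K^3+\sum_{k=1}^{K-1}(h_k+h_{k+1})^3\Big].$$
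The function $\Lambda$ is strictly convex for nonnegative lengths, and its partial derivatives coincide when all $h_k$ are equal. So $h_k=1/K$ is its unique minimizer subject to $\sum_kh_k=1$.

**Step (3).** For uniform knots, the equality conditions of Step (1) determine
$$v_M=t_{k-1}-1+\frac{Ns+1+s^N-(1-s)^N}{K(N+2)} .$$
Since $N$ is even, this polynomial has degree at most $N-1$. Thus $y_M=\frac12+\int_0^t(v_M-\delta)$ has degree at most $N$ on each segment.

The control $u_M=\dot v_M$ is (13). Its control points in degree $N-1$ are $\frac N{N+2}(2,1,\dots,1,2)$, so those in degree $N$ lie in $(0,2)$. The point is therefore feasible, and it is the only one attaining the bound. Finally, $\frac N{N+2}\le u_M\le\frac{2N}{N+2}$, with the upper value taken at each knot. This gives the stated error. ∎

**Remark 4.** These results do not contradict [1, Theorem 2], which assumes that the control polygons converge to a $\mathcal C^2$ function. Theorem 4 shows that this assumption can fail when the problem is convex and the optimal control is constant. It also rules out any general bound on the uniform control error that tends to zero with $K$ or with $N$.

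## VI. Numerical Results

The values in this section are evaluations of the formulas above. No NLP solver was used.

### Braking Example

For $K=1$ and $\delta=\kappa/N$, we have $\sigma^2=1/N$ and $\rho=\sqrt{1+2\kappa}$. Table I lists the overshoot (2) of the limit profile.

| $\kappa$ | $0$ | $1/2$ | $3/2$ | $4$ | $12$ |
|---|---|---|---|---|---|
| $\rho$ | $1$ | $\sqrt2$ | $2$ | $3$ | $5$ |
| Overshoot | 8.3% | 19.1% | 35.5% | 60.3% | 89.2% |

*Table I. Limiting overshoot in Example 1. The Fourier value is 8.95%.*

For $K=2$ and $t_1=1-d\le1$, we have $\Psi=\frac16-\frac d2+d^2$, while $\Psi\ge\frac16$ for $t_1\ge1$. With $\delta=o(1/N)$, the optimized knot therefore converges to $3/4$, although the discontinuity is at $1$. The control approaches $-0.083$ near $t=1+1.02/\sqrt N$.

### Singular Arc Example

For $N=4$, $10$ and $30$, the uniform error in Example 2 is $1/3$, $2/3$ and $7/8$, respectively. At $N=10$, the computed control equals $5/3$ at every knot and about $0.837$ at every segment midpoint. Adding segments raises the frequency of this oscillation and leaves its amplitude unchanged.

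## VII. Conclusion

The accuracy and the freedom from overshoot of composite Bernstein approximants do not carry over to the controls computed by the direct method. In a convex braking problem, the limiting overshoot at a jump is at least 8.3% for every fixed number of optimized knots. On a singular arc, the control error can be independent of $K$ and can grow with $N$. The control bounds remain satisfied in both examples, as the convex hull property guarantees. Any general theorem on uniform control accuracy or absence of overshoot must therefore exclude such problems or modify the transcription.

## Appendix A: Proof of Lemma 1

The coefficient of $x_j$ in $h_k\sum_i\lambda_i^\top(\mathsf Dx)_i$ is
$$(N+1-j)\lambda_{j-1}\mathbf 1_{j\ge1}+(2j-N)\lambda_j-(j+1)\lambda_{j+1}\mathbf 1_{j\le N-1}.$$
Adding $h_k(\mathsf D^*\lambda)_j$ leaves $-(N+1)\lambda_{-1}$ for $j=0$, leaves $(N+1)\lambda_{N+1}$ for $j=N$, and gives zero otherwise. This proves (a).

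With $\theta_j=(j+1)/(N+2)$, the quantity $(\mathsf D^*\lambda)_j$ combines the difference quotients on $[\eta_{j-1},\eta_j]$ and $[\eta_j,\eta_{j+1}]$ with weights $1-\theta_j$ and $\theta_j$. Together with $\eta_j-\tau_j=h_k(1-2\theta_j)/N$, this proves (b).

For $\omega$, the two quotients are $h_k(1-2\theta_j)\pm h_k/(N+2)$. Hence $(\mathsf D^*\omega)_j=h_k(1-2\theta_j)\frac{N+3}{N+2}$, which proves (c). ∎

## Appendix B: Proof of Lemma 2

Let $T_n$ be the trapezoidal rule for $\phi$ on the $k$th segment with $n$ equal panels. Integrating by parts twice gives, on that segment,
$$T_1-\int\phi=\frac12\int\omega\,d\dot\phi .$$
The same identity on each panel gives $|T_n-\int\phi|\le h_k^2\,\mathrm{TV}_k/(8n^2)$, where $\mathrm{TV}_k$ is the variation of $\dot\phi$ on the open segment.

The segment contributes
$$\frac{N-1}NT_{N-1}+\frac1NT_1\quad\text{to }\int\mathcal B_{N-1}\phi,\qquad \frac{N+2}{N+1}T_{N+2}-\frac1{N+1}T_1\quad\text{to }\langle\phi(\eta)\rangle .$$
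Summing over $k$ proves both formulas. ∎

## Appendix C: Proof of Lemma 3

The identity is the formula for the binomial variance. Since $\dot b_j=(\tau_j-t)b_j/\sigma_t^2$, it implies
$$\sum_j|\dot b_j|\le\frac1{\sigma_t},\qquad \sum_j\dot b_j^2\le\frac{\max_jb_j}{\sigma_t^2}.$$
The first inequality gives the first bound.

For $|\vartheta|\le\pi$ we have $|1-s+se^{i\vartheta}|^N\le\exp(-2Ns(1-s)\vartheta^2/\pi^2)$. Fourier inversion then gives
$$\max_jb_j\le\frac{C}{\sqrt{Ns(1-s)}}=\frac{Ch_k}{N\sigma_t}.$$
The second bound follows from the Cauchy–Schwarz inequality. ∎

## Appendix D: Proof of Lemma 5

Let $\chi$ be the indicator of $[0,1]$. For $a\in[\ell/2,2\ell]$, define
$$v_M=\mathcal B_{N-1}\hat v_a,\quad r_M=-\delta\,\mathcal B_{N-1}\chi,\quad u_M=\dot v_M,\quad y_M(t)=\tfrac12+\int_0^t(v_M+r_M),$$
and represent all four in degree $N$.

The sampling nodes $\zeta_i=t_{k-1}+ih_k/(N-1)$ satisfy $\zeta_i\in[\tau_i,\tau_{i+1}]$. Degree elevation forms convex combinations of adjacent control points and reproduces linear functions. Thus $v_j$, $u_j$ and $r_j$ are averages of $\hat v_a$, $\hat v_a'$ and $-\delta\chi$, respectively, within distance $2\varepsilon$ of $\tau_j$. In particular $|u_j|\le1$ and $|r_j|\le\delta$, so the point is feasible with $q=0$.

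We have $\int_0^2\hat v_a=(a^2-1)/2$. The derivative $\hat v_a'$ jumps by $-2$ at $1+a/\sqrt2$ and by $+1$ at $1+\sqrt2a$. Also $\int\mathcal B_{N-1}\chi=1+O(\varepsilon)$, since it is a Riemann sum of mesh $\varepsilon$. Lemma 2 and the Lipschitz property of $\sigma_t^2$ give, uniformly in $a$,
$$2y_M(2)=a^2-\sigma^2-2\delta+O(\varepsilon\ell+\varepsilon^2+\delta\varepsilon)=a^2-\ell^2+o(\ell^2).$$
By the intermediate value theorem, there is an $a=\ell(1+o(1))$ with $y_M(2)=0$. For this $a$, the claims about $v_j$, $u_j$ and $r_j$ follow from the preceding paragraph.

It remains to treat $y_j$. Since
$$y_{i+1}-y_i=(\tau_{i+1}-\tau_i)\big(\hat v_a(\zeta_i)-\delta\chi(\zeta_i)\big),$$
the number $-y_j$ is a Riemann sum of $\hat v_a-\delta\chi$ over $[\tau_j,2]$. It vanishes at right indices. At central indices,
$$y_j=a^2Y\big((\tau_j-1)/a\big)+O(\varepsilon\ell+\delta\ell)=\ell^2Y(z_j)+o(\ell^2).$$
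The increments are negative for $\zeta_i<1$. So at left indices $y_j$ is at least the first central value, which is $\ell^2(Y(-9)+o(1))>0$. ∎
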